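# Computational–Statistical Gaps in Black-Box Multi-Class Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present lower bounds showing that the $1/\gamma^2$ sample overhead of multi-class boosting is the price of calling the base learner a limited number of times. The base learner is a black box that uses $s$ examples and has expected edge $\gamma$, in the sense of AdaBoost.MR, on every distribution. Labels are noise-free and the goal is a small constant error. With $c$ classes and unlimited calls, $O(s\log c/\gamma)$ examples suffice. We prove that any booster making at most $\sqrt c/200$ calls needs $\Omega(s\log c/\gamma^2)$ examples, a number that logistic boosting attains with only $O(\log c/\gamma^2)$ calls. If the base learner may keep memory between calls and $s\ge 32\log(2/\gamma)$, the same lower bound holds against $e^{\Omega(s)}$ calls, even for two classes. For multi-label boosting with polylogarithmically many labels, we obtain a gap in running time: up to logarithmic factors, $s/\gamma$ examples suffice, but polynomial-time black-box boosters need $s/\gamma^2$.

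## 1 Introduction

Boosting is often run with complex base classifiers, such as deep decision trees. Deep boosting [Cortes et al., 2014] and its multi-class version [Kuznetsov et al., 2014] quantify what this complexity costs. Their guarantees charge an ensemble the mixture-weighted Rademacher complexity of its base families, divided by its margin. A tree grown on $s$ examples has at most $s$ leaves, and such trees have complexity roughly $\sqrt{s/m}$ on $m$ points. When the base learner has edge $\gamma$, these guarantees therefore ask for at least about $s/\gamma^2$ examples. Could some other way of using the same base learner do with fewer?

When the base learner is described by its hypothesis set, the answer is known for two classes. For a set of VC-dimension $d$, the optimal number of examples is $\Theta(d/\gamma^2)$ [Larsen and Ritzert, 2022]; see also [da Cunha et al., 2026, Høgsgaard, 2026]. The situation changes when the learner is described by the number $s$ of examples it uses. Blanc et al. [2024] observed that $O(s/\gamma)$ examples then suffice for an inefficient algorithm, whereas existing efficient boosters pay an overhead of $1/\gamma^2$. They proved this overhead necessary, up to logarithms, for learners that succeed only on smooth distributions. For learners that succeed on all distributions, their lower bound is $\Omega(s/\gamma)$, and they asked whether there is a computational–statistical gap.

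We prove that there is such a gap for black-box boosters in three settings.

| Setting | Boosters covered | Examples they need | Sufficient with unlimited calls |
|---|---|---|---|
| $c$ classes (Theorem 1) | at most $\sqrt c/200$ calls | $\Omega(s\log c/\gamma^2)$ | $O(s\log c/\gamma)$ |
| $c\ge2$ classes, learner with memory, $s\ge32\log(2/\gamma)$ (Theorem 2) | $e^{\Omega(s)}$ calls | $\Omega(s\log c/\gamma^2)$ | $O(s\log c/\gamma)$ |
| $\ell$ binary labels (Theorem 3) | $e^{\Omega(\ell)}$ calls | $\Omega(s/(\ell\gamma^2))$ | $O(s\ell/\gamma)$ |

The first two lower bounds are matched, including the factor $\log c$, by a filtering version of multinomial logistic boosting. The lower bounds need no complexity assumption and put no restriction on how hypotheses are combined. The booster may also invent examples, mislabel them, and train on the test points.

Our lower bounds do not settle the case of two classes, a memoryless learner and arbitrary polynomially many calls, which is the case Blanc et al. posed. There, Theorem 1 shows only that a booster using $m\ll s/\gamma^2$ examples must make $\Omega(m)$ calls involving instances outside its training sample.

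Section 2 describes the scenario. Section 3 states the lower bounds and the ideas behind them, and Section 4 presents the algorithms. All proofs are in the appendix.

## 2 Learning scenario

Let $\mathcal X$ be the input space, $\mathcal Y=\{1,\dots,c\}$ with $c\ge2$, and $y^*\colon\mathcal X\to\mathcal Y$ the target. Logarithms are natural.

A *triple* is an element $(x,y,y')$ of $\mathcal X\times\mathcal Y^2$ with $y\ne y'$. Its *label* is $y$, and it is *correct* if $y=y^*(x)$. A base hypothesis is a function $h\colon\mathcal X\times\mathcal Y\to[0,1]$. For a distribution $P$ over triples, we write
$$\mathsf h(x,y,y')=h(x,y)-h(x,y'),\qquad \operatorname{edge}_P(h)=\mathop{\mathrm E}_{P}[\mathsf h].$$
The weighted error used by AdaBoost.MR [Schapire and Singer, 1999] and MDeepBoostSum [Kuznetsov et al., 2014] is $\frac12(1-\operatorname{edge}_P(h))$.

An *$(s,\gamma)$-learner* for $y^*$ is a possibly randomized map from sequences of $s$ triples to base hypotheses. For every distribution $P$ over correct triples, its output $h$ on an i.i.d. sample from $P$ must satisfy
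$$\mathrm E[\operatorname{edge}_P(h)]\ge\gamma. \tag{1}$$
Nothing is required on inputs containing an incorrect triple. A learner *with memory* also has an internal state, which each call may change and which the booster cannot reset. It must satisfy (1) in every state. Learners are memoryless unless we say otherwise. Appendix F discusses the high-probability version of (1).

A *booster* knows $\mathcal X$, $c$, $s$ and $\gamma$. It receives $m$ training examples $(x_i,y^*(x_i))$ and $m$ unlabeled test points, with all instances drawn i.i.d. from a distribution $\mathcal D$. It makes finitely many adaptive calls to the learner, on triples of its choice, and sees each returned hypothesis in full. It then labels the test points. Its *error* is the expected fraction of test points labeled incorrectly.

The booster's computation is unrestricted, but it has no other information about $y^*$. A booster that returns a classifier before seeing the test points is a special case. A call is *external* if it contains an instance that is not in the training sample.

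Throughout, $0<\gamma\le1/100$ and $\kappa=10^{-8}$. We have not optimized constants.

## 3 Lower bounds

### 3.1 Many classes

**Theorem 1.** *Let $s\ge1$ and let $r$ be an integer with $1\le r\le c/2$. Consider a booster that makes at most $mr/100$ external calls and any number of other calls, where*
$$m\le\kappa\,\frac{s\log(c/r)}{\gamma^2}.$$
*Then there exist a finite set $\mathcal X$, a target and a deterministic $(s,\gamma)$-learner for which its error under the uniform distribution is at least $1/4$.*

The choice $r=1$ covers every method that trains its base hypotheses on the training instances only. The choice $r=\lfloor\sqrt c\rfloor$ shows that $\sqrt c/200$ further calls per test point gain at most a constant factor.

The learner in the proof adds strong antisymmetric noise to a weak signal. Whatever the noise in the hypothesis built from a triple $z$ costs on a triple $z'$, the noise in the hypothesis built from $z'$ gains on $z$. The noise therefore cancels in (1) for every $P$. To cancel it at a test point, the booster would have to train on that point, and the learner refuses unless it is given the correct label.

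### 3.2 Learners with memory

With few classes, the booster can simply try all labels. A learner with memory can defeat this strategy too.

**Theorem 2.** *Let $c\ge2$ and $s\ge32\log(2/\gamma)$. Consider a booster that makes at most $\kappa e^{\kappa s}$ calls, where*
$$m\le\kappa\,\frac{s\log c}{\gamma^2}.$$
*Then there exist a finite set $\mathcal X$, a target and an $(s,\gamma)$-learner with memory for which its error under the uniform distribution is at least $1/4$.*

This learner stores the labels it is shown and returns them whenever they provide an edge. It releases a weak copy of the target only in exchange for $\Omega(s)$ new, mostly correct labels. It checks those labels by a sparse random audit, which reveals little about a typical label even after exponentially many calls.

### 3.3 Multi-label boosting

Theorem 1 counts calls, and a booster with few calls may still spend time linear in $c$ on inference. The same construction gives a gap in running time in a setting where inference is trivial.

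Let the target take values in $\{\pm1\}^\ell$, and measure error by the normalized Hamming loss. The learner receives $s$ examples $(x,\mathbf y,j)$, each consisting of an instance, a full label vector and a coordinate. It returns $h\colon\mathcal X\to[-1,1]^\ell$. An example is correct if $\mathbf y=y^*(x)$. Condition (1) is imposed with $\operatorname{edge}_P(h)=\mathrm E_P[y_jh_j(x)]$, the edge of AdaBoost.MH [Schapire and Singer, 1999].

**Theorem 3.** *The following hold for multi-label boosting.*

(a) *If a booster makes at most $e^{\ell/3}/100$ calls and $m\le\kappa s/(\ell\gamma^2)$, then its error is at least $1/4$ for some distribution, target and deterministic $(s,\gamma)$-learner.*

(b) *Error $1/5$ is achievable with $O(s/\gamma^2)$ examples in polynomial time, counting each call and each evaluation of a base hypothesis as one step.*

(c) *Error $1/5$ is achievable with $O(s\ell/\gamma)$ examples and unlimited calls.*

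For $\ell=\lceil\log^2(s/\gamma)\rceil$, the quantity $e^{\ell/3}$ eventually exceeds any polynomial in $s$, $1/\gamma$ and $\ell$. Polynomial-time black-box boosters then need $\widetilde\Theta(s/\gamma^2)$ examples, while $\widetilde O(s/\gamma)$ suffice without a time limit. Here the tilde hides powers of $\log(s/\gamma)$.

## 4 Algorithms

### 4.1 Few calls

Figure 1 gives a booster that decreases the multinomial logistic loss, using fresh examples in every round. Boosting by filtering is classical [Freund, 1995], and Bradley and Schapire [2007] apply it to the logistic loss. We include a short analysis to have an upper bound in exactly our model.

```
FILTER((x_1,y_1),...,(x_m,y_m))
  f ← 0;  T ← empty sequence
  for i ← 1 to m do
      f_(i) ← f
      draw y' in Y with probability proportional to exp(f(x_i,y'))
      if y' ≠ y_i then append (x_i,y_i,y') to T
      if |T| = s then
          f ← f + (γ/2)·LEARNER(T);  T ← empty sequence
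  draw I uniformly from {1,...,m}
  return x ↦ argmax_y f_(I)(x,y)
```
Figure 1: Logistic boosting by filtering.

**Theorem 4.** *For every $(s,\gamma)$-learner, with or without memory, FILTER makes at most $m/s$ calls and has error at most $\frac4\gamma\sqrt{s\log c/m}$.*

### 4.2 Many calls

The bound $O(s/\gamma)$ of Blanc et al. [2024] comes from the VC-dimension of the concept class, which a black-box booster does not know. The next result shows that the gap is due to the number of calls and not to this missing knowledge.

**Theorem 5.** *There is a booster with $m=O(s\log c/\gamma)$ that makes at most $c^{O(s)}\gamma^{-3}$ calls and has error at most $1/5$ for every $(s,\gamma)$-learner, with or without memory.*

Let $m^*(Q)$ be the least $m$ for which some booster with at most $Q$ calls has error at most $1/5$ for all input spaces, distributions, targets and $(s,\gamma)$-learners.

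**Corollary 6.** *There is an absolute constant $C$ such that:*

(i) *for memoryless learners, $m^*(Q)=\Theta(s\log c/\gamma^2)$ whenever $C\log c/\gamma^2\le Q\le\sqrt c/200$;*

(ii) *for learners with memory and $s\ge32\log(2/\gamma)$, $m^*(Q)=\Theta(s\log c/\gamma^2)$ whenever $C\log c/\gamma^2\le Q\le\kappa e^{\kappa s}$;*

(iii) *for both kinds of learners, $m^*(Q)$ is $O(s\log c/\gamma)$ and $\Omega(s/\gamma)$ whenever $Q\ge c^{Cs}\gamma^{-3}$.*

For two classes, learners with memory and $s\gg\log(1/\gamma)$, the sample complexity thus falls from $\Theta(s/\gamma^2)$ to $\Theta(s/\gamma)$ at $Q=e^{\Theta(s)}$.

## 5 Conclusion

We showed that the dependence $\frac1\gamma\sqrt{s/m}$ in ensemble guarantees reflects more than the form of the ensemble or of its analysis. In the settings above, and at constant error, no black-box booster with a moderate number of calls can substantially reduce the sample size it implies. Yet the base learner holds enough information to save a factor of about $1/\gamma$. Our hard learners are artificial, and it would be useful to know for which natural base learners, such as greedily grown trees, this saving can be obtained cheaply.

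## A Proof of Theorem 1

We draw the target and the learner at random and bound the booster's average accuracy. A test point is *fresh* if it differs from all training instances and from all earlier test points. If $\mathcal D$ is uniform on $N$ points, each test point fails to be fresh with probability at most $2m/N$.

### A.1 Noise distributions

Let $\Delta=8\gamma$, and let $p(v)=2\cos^2(\pi v)\,1_{|v|\le1/2}$, which is an even probability density. Define
$$p_\Delta(v)=\frac1A\sqrt{p(v)\,p(\Delta-v)},\qquad A=\int\sqrt{p(v)\,p(\Delta-v)}\,dv.$$
The density $p_\Delta$ is supported in $[-\frac12,\frac12]$ and is invariant under $v\mapsto\Delta-v$.

The function $\sqrt p$ is absolutely continuous and $\|(\sqrt p)'\|_2=\pi$. Hence
$$A=1-\tfrac12\big\|\sqrt p-\sqrt{p(\cdot-\Delta)}\big\|_2^2\ge1-\tfrac12\pi^2\Delta^2\ge1-316\gamma^2.$$
Since $\gamma\le1/100$, this gives
$$\int_{p>0}\frac{p_\Delta^2}{p}\le\frac1{A^2}\le e^{700\gamma^2}. \tag{2}$$

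### A.2 The learner

Let $\mathcal X$ consist of $s$ disjoint *buckets*, each containing
$$B=1+\Big\lfloor\frac{\log(c/r)}{11200\,\gamma^2}\Big\rfloor$$
points. Then $N=sB\ge200m$. Draw $y^*$ uniformly from $\mathcal Y^{\mathcal X}$.

For each unordered pair of distinct points $x,u$ in the same bucket, fix an order and draw a $c\times c$ matrix $K_{x,u}$. Given $y^*$, all entries of all these matrices are independent. The entry $(y^*(x),y^*(u))$ has density $p_\Delta$ and the others have density $p$. Define $K_{u,x}$ by
$$K_{x,u}(a,b)+K_{u,x}(b,a)=\Delta\cdot1_{a=y^*(x),\;b=y^*(u)}. \tag{3}$$
By the symmetries of $p$ and $p_\Delta$, the joint law does not depend on the order fixed.

For a triple $z=(x,y,y')$, define $h_z$ on the bucket of $x$ by
$$h_z(x,b)=1_{b=y},\qquad h_z(u,b)=\tfrac12+\tfrac12\big[K_{x,u}(y,b)-K_{x,u}(y',b)\big]\quad(u\ne x).$$
These values lie in $[0,1]$.

If the input contains an incorrect triple, the learner returns $0$. Otherwise it returns, on each bucket, the average of $h_z$ over the input triples $z$ in that bucket, or $0$ if there are none.

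We check (1) for every realization of $y^*$ and $K$. Let $z,z'$ be correct triples in the same bucket. If their instances differ, all terms of $\mathsf h_z(z')+\mathsf h_{z'}(z)$ cancel by (3), except the pair indexed by the two true labels. The sum is then $\Delta/2=4\gamma$. If their instances coincide, the sum is $2$. Thus, for $z,z'$ drawn independently from any distribution over correct triples in one bucket,
$$\mathrm E[\mathsf h_z(z')]\ge2\gamma. \tag{4}$$

Let $w_k$ be the mass of bucket $k$ under $P$. Conditioning on the bucket of each input triple and using (4), we obtain
$$\mathrm E[\operatorname{edge}_P(h)]\ge2\gamma\Big(1-\sum_{k=1}^sw_k(1-w_k)^s\Big)\ge2\gamma(1-e^{-1})\ge\gamma,$$
where we used $w(1-w)^s\le1/(es)$.

### A.3 Reduction to a guessing game

To *open* a point $x$ means to reveal $y^*(x)$ and all the matrices $K_{x,u}$. Consider a player for whom the training instances are opened, one after another, at the start. The player may then guess the label of any unopened point. A right guess opens that point. After a wrong guess, the player learns only that it was wrong.

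Such a player can simulate the booster. To answer a call, it checks the labels of the triples in order, making a guess whenever the instance is unopened. It returns $0$ at the first incorrect label. If there is none, every instance in the call is now open, and the player can compute the learner's answer. Each external call causes at most one wrong guess, and other calls cause none.

We now replace the matrices by independent observations. For each *ordered* pair of distinct points $x,u$ in a bucket, let $Z_{x,u}\in\mathbb R^c$ be a random vector. Given $y^*$, all coordinates of all these vectors are independent. Coordinate $y^*(u)$ has density $p_\Delta$ and the others have density $p$.

A player given all of $Z$ can generate the matrices as they are needed. When $x$ is opened, it treats each other point $u$ in the bucket as follows.

- If $u$ is unopened, it sets row $y^*(x)$ of $K_{x,u}$ to $Z_{x,u}$ and draws the remaining entries from $p$.
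- If $u$ is already open, it computes $K_{x,u}$ from (3), since it knows both labels.

Given $y^*$, the matrices of different unordered pairs are independent. Nothing about a pair is observed until one of its points is opened, and its law does not depend on which point comes first. The generated matrices therefore have the correct joint law.

It remains to bound the accuracy of a player who sees $Z$ and the training labels and makes at most $mr/100$ wrong guesses.

### A.4 Accuracy of the player

Condition on the training and test instances, and fix a fresh test point $x$. Consider the modified run in which every guess at $x$ is answered "wrong". Count the final prediction for $x$ as one more guess, and let $L$ be the set of the first $r$ guesses at $x$, or of all of them if there are fewer.

The actual run agrees with the modified run until the first right guess at $x$. So, if the player predicts $y^*(x)$ correctly and makes fewer than $r$ wrong guesses at $x$, then $y^*(x)\in L$.

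The set $L$ is a function of the vectors $(Z_{u,x})_u$ and of variables independent of the pair $\big(y^*(x),(Z_{u,x})_u\big)$. Let $P_b$ be the law of these vectors when $y^*(x)=b$. Let $P_0$ be their law when all coordinates have density $p$. By (2),
$$\mathrm E_{P_0}\Big[\Big(\frac{dP_b}{dP_0}\Big)^2\Big]\le e^{700\gamma^2(B-1)}\le(c/r)^{1/16}.$$
Lemma 7 below then gives $\Pr[y^*(x)\in L]\le0.68$.

The expected fraction of test points that are not fresh is at most $0.01$. Fresh test points are distinct, so at most $m/100$ of them receive $r$ or more wrong guesses. The average accuracy is therefore at most $0.68+0.01+0.01=0.7$, and some realization of $(y^*,K)$ yields error at least $0.3$. ∎

The following elementary lemma was used above and is used again in Appendices B and C.

**Lemma 7.** *Let $1\le r\le c/2$ and let $Y$ be uniform on $\mathcal Y$. Given $Y=b$, let $Z$ have law $P_b$. Assume that there is a distribution $P_0$ such that every $P_b$ has a density $\Lambda_b$ with respect to $P_0$, with $\mathrm E_{P_0}[\Lambda_b^2]\le(c/r)^{1/16}$. If $L\subseteq\mathcal Y$ has size at most $r$ and is computed from $Z$ and independent randomness, then $\Pr[Y\in L]\le0.68$.*

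*Proof.* We may fix the independent randomness. Let $a=r/c$ and $q_b=P_0(b\in L)$, so that $\frac1c\sum_bq_b\le a$. Under $P_0$, the variance of $\Lambda_b$ is at most $a^{-1/16}-1\le(1/a-1)/16$. By the Cauchy–Schwarz and Jensen inequalities,
$$\Pr[Y\in L]=\frac1c\sum_b\mathrm E_{P_0}[\Lambda_b1_{b\in L}]\le\frac1c\sum_b\Big(q_b+\sqrt{\tfrac{1/a-1}{16}\,q_b}\Big)\le a+\tfrac14\sqrt{1-a}.$$
The last expression increases on $[0,\frac12]$ and is less than $0.68$ at $a=\frac12$. ∎

## B Proof of Theorem 2

The learner has the update structure of private multiplicative weights [Hardt and Rothblum, 2010]: it answers from a public record when it can, and each update improves that record. As in target charging [Cohen and Lyu, 2023], our analysis pays only for the tests that succeed.

### B.1 The learner

Let $|\mathcal X|=N=200m$ and $\lambda=4\cdot10^{-7}$. A *noisy table* is a random function $g\colon\mathcal X\times\mathcal Y\to\{0,1\}$ with independent entries and
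$$\Pr[g(x,b)=1]=\tfrac12+2\gamma\,1_{b=y^*(x)}.$$
The state is a map $\mu\colon\mathcal X\to\mathcal Y\cup\{\bot\}$, initially equal to $\bot$ everywhere. Figure 2 describes one call.

```
LEARNER(T)
  for each instance x in T:  t(x) ← label of the first triple of T containing x
  J  ← { x in T : t(x) ≠ μ(x) }
  μ' ← μ, overwritten by t on the instances of T
  if |J| < s/8 then return h(x,b) = 1[b = μ'(x)]
  w ← number of x in J with t(x) ≠ y*(x)
  with probability (1−λ)^w:                                   (pass)
      μ ← μ';  draw a new noisy table g
      return h(x,b) = 1[b = t(x)] for x in T, and g(x,b) elsewhere
  otherwise: return h = 1/2                                   (fail)
```
Figure 2: The learner with memory. The test amounts to auditing each label in $J$ independently with probability $\lambda$.

To check (1), fix a state and a distribution $P$ over correct triples. Let $M_i$ be the $P$-mass of the instances that $\mu$ labels incorrectly after it is overwritten by the first $i$ input triples. The sequence $M_i$ is non-increasing, and triple $i$ adds a new element to $J$ with conditional probability $M_{i-1}$. Coupling with independent trials of probability $1/4$ and applying Hoeffding's inequality gives
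$$\Pr\big[|J|<s/8\text{ and }M_s>1/4\big]\le\Pr\big[\mathrm{Bin}(s,\tfrac14)<s/8\big]\le e^{-s/32}\le\gamma/2. \tag{5}$$

If $|J|<s/8$ and $M_s\le1/4$, the edge is at least $1-2M_s\ge1/2$. If $|J|\ge s/8$, the call passes because $w=0$, and the expected edge over the choice of $g$ is at least $2\gamma$. On the event in (5), the edge is at least $-1$. Hence
$$\mathrm E[\operatorname{edge}_P(h)]\ge2\gamma-(1+2\gamma)\gamma/2\ge\gamma.$$

### B.2 Number of passes

Draw $y^*$ uniformly at random. Call a pass *bad* if $w>|J|/4$, which implies $w>s/32$. A bad pass occurs during the interaction with probability at most $\kappa e^{\kappa s}e^{-\lambda s/32}\le0.01$.

A pass that is not bad corrects $|J|-w$ entries of $\mu$ and spoils at most $w$. It thus increases the number of correct entries by at least $|J|/2$. In the absence of bad passes, we therefore have
$$\sum_{\text{passes}}|J|\le2N=400m.$$
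This has two consequences. First, the number of passes is at most $n=\lfloor3200m/s\rfloor$. Second, let $k_x$ be the number of passes whose set $J$ contains $x$. Then at most $m/100$ points have $k_x>40000$.

### B.3 Accuracy on a fresh point

Condition on the training and test instances, and fix a fresh test point $x$. Draw the first $n$ noisy tables $g_1,\dots,g_n$ in advance.

Define a *reference interaction* by changing the learner in two ways. A label submitted for $x$ is always counted as wrong when $w$ is computed, and the tables after the $n$th are identically zero.

Fix $y^*$, the tables $g_1,\dots,g_n$ and the booster's random choices. As long as there are at most $n$ passes, the calls, the sets $J$ and the predictions are the same functions of the pass/fail sequence in both interactions. At each test, the reference value of $w$ equals the actual value or exceeds it by one, and the latter is possible only when $x\in J$. It follows that:

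- a failure is no more likely in the actual interaction than in the reference one;
- a pass is equally likely in both if $x\notin J$;
- a pass with $x\in J$ is at most $(1-\lambda)^{-1}$ times more likely in the actual interaction.

Every pass/fail sequence with at most $n$ passes and $k_x\le40000$ is thus at most $(1-\lambda)^{-40000}\le1.02$ times more likely in the actual interaction.

In the reference interaction, the prediction for $x$ depends on $y^*(x)$ only through the rows $g_1(x,\cdot),\dots,g_n(x,\cdot)$. With respect to unbiased bits, the density of these rows has second moment
$$(1+16\gamma^2)^n\le\exp\big(51200\,\gamma^2m/s\big)\le c^{1/16}.$$
By Lemma 7 with $r=1$, the reference prediction is correct with probability at most $0.68$.

Bad passes, test points that are not fresh, and fresh points with $k_x>40000$ each contribute at most $0.01$ to the accuracy. The accuracy averaged over $y^*$ is therefore at most $1.02\cdot0.68+0.03<3/4$. Some target then yields error at least $1/4$. ∎

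## C Proof of Theorem 3

**(a)** We adapt Appendix A. Take $s$ buckets of size $B=1+\lfloor\log2/(11200\,\ell\gamma^2)\rfloor$, so that again $N\ge200m$, and draw $y^*$ uniformly.

The matrices $K_{x,u}$ are now $\ell\times\ell$. All their entries have density $p_\Delta$, and (3) is replaced by $K_{x,u}(j,k)+K_{u,x}(k,j)=\Delta$. For $z=(x,\mathbf y,j)$, let
$$h_z(x)=\mathbf y,\qquad h_z(u)_k=y^*_k(u)\,K_{x,u}(j,k)\quad(u\ne x).$$
The learner returns $0$ if any input label vector is incorrect, and otherwise averages within buckets as before.

Let $z,z'$ be correct examples in one bucket. The edge of $h_z$ on $z'$ plus the edge of $h_{z'}$ on $z$ equals $\Delta$ if their instances differ, and $2$ otherwise. So (4), and hence (1), hold.

Opening $x$ now reveals $y^*(x)$ and all the numbers $y^*_k(u)K_{x,u}(j,k)$. A guess is a whole label vector. The simulation of Section A.3 applies with
$$Z_{x,u}(j,k)=y^*_k(u)\,V_{x,u}(j,k),$$
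where the variables $V$ are independent with density $p_\Delta$. When $x$ is opened before $u$, the player uses $Z_{x,u}$ as the revealed numbers. When $u$ is opened later, the player knows both label vectors and computes the numbers for $u$ from the relation between $K_{x,u}$ and $K_{u,x}$.

Fix a fresh test point $x$. Each bit $y^*_k(x)$ influences its own $(B-1)\ell$ entries of $Z$, and the $\ell$ pairs formed by a bit and its entries are independent. Since $p$ is even, (2) holds for both $V$ and $-V$. Lemma 7 with $c=2$ and $r=1$ shows that no rule based on $Z$ and the other points' labels predicts a given bit with probability above $0.68$. The posterior of $y^*(x)$ is a product over the bits, so no such rule predicts the whole vector with probability above $0.68^\ell\le e^{-\ell/3}$.

Consider the modified run in which all guesses at $x$ are answered "wrong". It contains at most one guess at $x$ per call. Thus, with probability at least $0.99$, none of these guesses is right and the actual run coincides with the modified one. The Hamming accuracy of the modified run at $x$ is at most $0.68$. Allowing for points that are not fresh, the average accuracy is at most $0.7$.

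**(b)** Attach a uniformly random coordinate $j$ to each training example and regard $((x,j),y_j)$ as a two-class example. Run FILTER on these examples, passing the full label vectors to the learner. Read each answer as the score $((x,j),b)\mapsto\frac12(1+b\,h_j(x))$. Condition (1) holds for the two-class problem, whose error is the Hamming loss. The proof of Theorem 4 therefore applies with $c=2$.

**(c)** Regard label vectors as $c=2^\ell$ classes. Given a triple $(x,\mathbf y,\mathbf y')$, let $j$ be the first coordinate where $\mathbf y$ and $\mathbf y'$ differ, and pass $(x,\mathbf y,j)$ to the learner. From its answer, define $\mathsf h(x,\mathbf y,\mathbf y')=y_jh_j(x)$.

This function takes values in $[-1,1]$, changes sign when $\mathbf y$ and $\mathbf y'$ are exchanged, and satisfies (1). The proof of Theorem 5 uses no other property of $\mathsf h$. The claim follows because the Hamming loss is at most the zero-one loss. ∎

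## D Proof of Theorem 4

For the analysis, let FILTER continue on an infinite i.i.d. stream. Define
$$F(f)=\mathop{\mathrm E}_{x\sim\mathcal D}\Big[\log\sum_{y'\in\mathcal Y}e^{f(x,y')-f(x,y^*(x))}\Big].$$
Then $F\ge0$ and $F(0)=\log c$.

Let $f_t$ be the ensemble held during round $t$, and let $W_t>0$ be the probability that an example is appended to $T$ in that round. Given the past, the $s$ triples of round $t$ are i.i.d. from a distribution $P_t$ over correct triples. Let $h_t$ be the learner's answer and $\eta=\gamma/2$. Using $\log v\le v-1$, and $e^v\le1+v+v^2$ for $|v|\le1$, we get
$$F(f_t+\eta h_t)-F(f_t)\le W_t\mathop{\mathrm E}_{P_t}\big[e^{-\eta\mathsf h_t}-1\big]\le W_t\big(\eta^2-\eta\operatorname{edge}_{P_t}(h_t)\big).$$
By (1), the conditional expectation of the right-hand side is at most $-W_t\gamma^2/4$. Summing over the rounds gives $\mathrm E[\sum_tW_t]\le4\log c/\gamma^2$.

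Let $W_{(i)}$ be the value of $W_t$ when example $i$ is read. Each round keeps $s$ examples, so
$$\sum_{i=1}^m\mathrm E\big[W_{(i)}^2\big]=\sum_{i=1}^m\mathrm E\big[W_{(i)}1_{\text{example }i\text{ is kept}}\big]\le s\,\mathrm E\Big[\sum_tW_t\Big]\le\frac{4s\log c}{\gamma^2}.$$

If $f_{(i)}$ misclassifies $x$, the drawn label $y'$ differs from $y^*(x)$ with probability at least $1/2$. The error of $f_{(i)}$ is thus at most $2W_{(i)}$. Averaging over $i$ and applying Jensen's inequality proves the bound. ∎

## E Proofs of Theorem 5 and Corollary 6

A set $V\subseteq\mathcal Y^k$ *shatters* an index set $I$ if there are labels $a_i\ne b_i$, $i\in I$, such that every element of $\prod_{i\in I}\{a_i,b_i\}$ is the restriction of an element of $V$. The Natarajan dimension of $V$ is the largest size of a shattered set.

We use the following guarantee of Brukhim et al. [2022] for the one-inclusion method of Haussler et al. [1994]. If $V$ has Natarajan dimension at most $d$, there is a rule for predicting each coordinate from the others that errs on at most $C_0d\log c$ coordinates of any $v\in V$. Here $C_0$ is an absolute constant.

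*Proof of Theorem 5.* Let $d=\lceil4s/\gamma\rceil$ and $m\ge d$. Put the $n=2m$ training and test instances in a uniformly random order $x_1,\dots,x_n$. An *indexed triple* is $(i,y,y')$ with $y\ne y'$, and stands for $(x_i,y,y')$. A *selection* $\sigma$ is a set of $d$ indexed triples with distinct indices. There are at most $c^{2n}$ selections. Set
$$\theta=\Big(\frac d{nc(c-1)}\Big)^s,\qquad Q=\Big\lceil\frac{8\log(2nc^{2n})}{\theta^2\gamma^2}\Big\rceil.$$

The booster makes $Q$ calls. Call $t$ consists of a sequence $T_t$ of $s$ independent uniform indexed triples, and returns $h_t$. For each selection, define
$$N(\sigma)=\sum_{t=1}^Q1_{T_t\subseteq\sigma},\qquad\Psi(\sigma)=\sum_{t=1}^Q1_{T_t\subseteq\sigma}\cdot\frac1d\sum_{(i,y,y')\in\sigma}\mathsf h_t(x_i,y,y').$$
Say that $\sigma$ *agrees* with $v\in\mathcal Y^n$ if $y=v_i$ for all $(i,y,y')\in\sigma$. Let $V$ be the set of all $v$ such that $\Psi(\sigma)>Q\theta\gamma/2$ for every $\sigma$ that agrees with $v$.

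Given the earlier calls, the event $T_t\subseteq\sigma$ has probability $\theta$. Conditioned on this event, $T_t$ is an i.i.d. sample from the uniform distribution on $\sigma$. If $\sigma$ agrees with the true labeling, (1) then shows that each term of $\Psi(\sigma)$ has conditional mean at least $\theta\gamma$, whatever the learner's state. The terms lie in $[-1,1]$, so the Azuma–Hoeffding inequality gives
$$\Pr\big[\Psi(\sigma)\le Q\theta\gamma/2\big]\le e^{-Q\theta^2\gamma^2/8}.$$
For every selection, Hoeffding's inequality also gives $\Pr[N(\sigma)>2Q\theta]\le e^{-2Q\theta^2}$. By a union bound, with probability at least $1-1/n$, the true labeling is in $V$ and $N(\sigma)\le2Q\theta$ for all $\sigma$.

On this event, $V$ shatters no set of size $d$. Suppose that it shatters such a set $I$, with labels $a_i,b_i$. Form $\sigma$ by choosing $(i,a_i,b_i)$ or $(i,b_i,a_i)$ uniformly and independently for each $i\in I$. Every outcome agrees with an element of $V$, so $\mathrm E_\sigma[\Psi(\sigma)]>Q\theta\gamma/2$.

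On the other hand, conditioned on $T_t\subseteq\sigma$, the choices at indices absent from $T_t$ remain uniform. Their terms have mean zero, since $\mathsf h_t$ changes sign when its two labels are exchanged. At most $s$ indices remain, so
$$\mathrm E_\sigma[\Psi(\sigma)]\le\frac sd\,\mathrm E_\sigma[N(\sigma)]\le\frac{2Q\theta s}d\le\frac{Q\theta\gamma}2,$$
which is a contradiction.

The booster labels each test point by applying the one-inclusion rule to the restriction of $V$ to that point and the training points. The calls used neither the labels nor the division into training and test points. Given $x_1,\dots,x_n$ and $V$, this division is therefore still uniformly random. In particular, given the $m+1$ indices involved in a prediction, each is equally likely to be the test index.

The error is thus at most $C_0d\log c/(m+1)+1/n$. This is at most $1/5$ for some $m=O(s\log c/\gamma)$. For that $m$, we have $1/\theta=c^{O(s)}$ and $Q\le c^{O(s)}\gamma^{-3}$. ∎

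*Proof of Corollary 6.* The upper bounds follow from Theorems 4 and 5. The lower bound in (i) is Theorem 1 with $r=\lfloor\sqrt c\rfloor$, and the lower bound in (ii) is Theorem 2.

The lower bound in (iii) is the standard memorization bound; see also [Blanc et al., 2024]. Let $|\mathcal X|=N=\lfloor s/(2\gamma)\rfloor$. The learner returns the indicator of the submitted label on the instances of its input, and $0$ elsewhere. If $w_x$ is the mass of $x$ under $P$, its expected edge is
$$\sum_xw_x\big(1-(1-w_x)^s\big)\ge\sum_x\frac{sw_x^2}{1+sw_x}\ge\frac s{N+s}\ge\gamma,$$
where the second inequality follows from convexity. This learner does not depend on the target. For a uniformly random target and uniform $\mathcal D$, every booster therefore has error at least $\frac12(1-m/N)$. ∎

## F Relationship with other formulations and results

Weak learning is often defined by requiring an edge with high probability instead of in expectation. Our hard learners have edge at least $\gamma/2$ with probability $1-O(1/(\gamma^2s))$. The lower bounds thus also apply to that definition when $s\gg1/\gamma^2$.

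For the learners of Appendices A and C, let $n_k$ be the number of input examples in bucket $k$. The events $n_k=0$ are negatively correlated. The total mass of the empty buckets therefore has mean at most $1/e$ and variance at most $\sum_kw_k^2(1-w_k)^s\le1/(es)$, so it exceeds $1/2$ with probability $O(1/s)$. When it does not, the edge has conditional mean at least $\gamma$ given the $n_k$. Its conditional variance is at most $\sum_{k:n_k\ge1}w_k^2/n_k$, which has expectation at most $2/s$. Chebyshev's inequality gives the claim.

For the learner of Appendix B, only the case of a pass needs more than (5). Given the input, the edge then has mean at least $2\gamma$ and variance at most $\sum_{x\notin T}w_x^2$. This sum has expectation at most $1/(es)$, and Chebyshev's inequality applies again.

Weak hypotheses that are noisy copies of a random target go back to the lower bound of Freund [1995] on the number of calls. Karbasi and Larsen [2024] and Lyu et al. [2024] prove exponential lower bounds on the calls needed to reduce the number of boosting *rounds*. Those results do not concern the number of examples. A learner that returned a new noisy copy at every call would reveal the target after $O(\log c/\gamma^2)$ calls, with no examples at all. The antisymmetric noise of Appendix A and the stored labels of Appendix B prevent this by tying the information released to the labels the booster can supply.

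The refutation of random labelings in Appendix E is related to the reductions from learning to refutation of Vadhan [2017] and Daskalakis and Golowich [2024]. We make its calls non-adaptive and independent of the labels so that it remains valid for learners with memory.
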